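# Phantom Structure in Singular Vectors: Sharp Dimension Thresholds for the Varimax Rotation Test

Claude

*Autonomous unpublished manuscript*

## Abstract

Interpreting an embedding through concepts requires a way to tell structure from noise. Zhao, Li, Sala and Rohe propose a test that randomly rotates each row of the leading singular vectors and compares Varimax scores. Singular vectors are used because they should be insensitive to elliptical scaling. We determine when this is true. Consider $n$ embeddings in $d$ dimensions that consist of Gaussian noise with a common covariance and an image-dependent scale. We prove that the test has the correct asymptotic level for all covariances and bounded scales if and only if $d=o(n^{1/2})$. For unequal spikes and finitely many scale levels, the threshold moves to $n^{3/4}$, and we compute the limiting level at the threshold. Beyond it, the test rejects pure noise with probability tending to one, and the resulting "concepts" can even reproduce across samples. Computing the projection on held-out images restores the level in every dimension.

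## 1 Introduction

Concept-based methods explain an embedding model such as CLIP through a small dictionary of directions. They return a dictionary whether or not the data contain one. Zhao et al. [1] therefore precede their Varimax decomposition with a hypothesis test. They take the top $k$ left singular vectors $U$ of the embedding matrix, rotate each row independently, and ask whether $U$ admits a sparser rotation than its replicas do.

Two arguments support this test. The first is an exact resampling result for independent, rotation-invariant rows [1, Proposition 1]. The second is informal: singular vectors are normalized, so an elliptical cloud should not be mistaken for a set of concepts. Neither argument settles the level of the test. The rows of $U$ are dependent, and the directions onto which the images are projected were chosen by those same images. This leaves a basic question: ***can the SVD itself create the structure that the test detects?***

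It can. Each image pulls the singular vectors toward itself and so inflates its own scores. The inflation depends both on the image's scale and on the component. Images of different scales therefore form ellipsoids of different shapes, and no single normalization makes all of them round. The Varimax objective cancels this distortion to first order but detects its square. A distortion of size $\delta$ thus matters once $\delta^2$ reaches the sampling error $n^{-1/2}$.

This yields ***sharp conditions for the validity of the test***, summarized in Table 1.

| Noise model | Level is asymptotically correct |
|---|---|
| Equal scales, any covariance | in every dimension |
| All bounded scales and all covariances | if and only if $d=o(n^{1/2})$ |
| Finitely many unequal scales, fixed unequal spikes, $d\le c_0n$ | if and only if $d=o(n^{3/4})$ |
| Bounded scales, any covariance, held-out projection | in every dimension |

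*Table 1: Validity of the rotation test for fixed $k$.*

The paper proceeds as follows.

- Section 2 sets up the null model and reduces the test to the maximum of a harmonic process.
- Section 3 gives the two thresholds and the limiting level at the critical scale.
- Section 4 removes the artifact.

Related work and proofs are in the appendices.

## 2 The Rotation Test under Elliptical Noise

Throughout, $k\ge2$ and $K\ge 2$ are fixed and $n\to\infty$. The dimension, covariance and scales may depend on $n$.

### 2.1 Noise without Concepts

**Definition 1 (Elliptical noise).** The rows of $A\in\mathbb R^{n\times d}$ are
$$A_i=\sqrt{\tau_i}\,\Sigma^{1/2}g_i,\qquad g_i\overset{\rm iid}\sim N(0,I_d).$$
The scales $\tau_i\in[1/K,K]$ have average $1$. The covariance $\Sigma$ has eigenvalues $\lambda_1\ge\lambda_2\ge\dots\ge0$, with $\lambda_k>0$.

The noise is *finite-level* if the images fall into a fixed number $J\ge2$ of classes $I_b$, with common scale $t_b$ and proportion $\pi_b=n_b/n$. We require that the $\pi_b$ have positive limits and the $t_b$ have distinct limits.

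Independent random scales are covered by conditioning on them and dividing by their average. The rows are then i.i.d. and become exactly rotation invariant after a linear change of coordinates. This is the kind of structure the test is designed to ignore.

We write
$$m_q=\frac1n\sum_i\tau_i^q,\qquad \gamma=\frac1n\sum_i\tau_i^2(\tau_i-m_2)^2,$$
and use the same symbols for their limits. Passing to subsequences, we may assume that these limits exist. Finite-level noise has $\gamma>0$.

### 2.2 Test Procedure

Let $U$ and $V$ contain the top $k$ left and right singular vectors of $A$. The Varimax statistic of [1] is
$$TS_2(U)=\max_{R\in SO(k)}\sum_{l=1}^k\left[\frac1n\sum_i(UR)_{il}^4-\Big(\frac1n\sum_i(UR)_{il}^2\Big)^2\right].$$
Flipping a column of $R$ leaves the objective unchanged, so we may maximize over $O(k)$.

A replica $U^*$ applies an independent uniform rotation to each row of $U$. With unlimited replicas, the p-value is
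$$p=\mathbb P\big(TS_2(U^*)\ge TS_2(U)\,\big|\,U\big).$$
We follow the text of [1], where small p-values indicate structure. The inequality printed in its Algorithm 1 runs the other way. We call the test **valid** if $p$ converges in law to the uniform distribution on $[0,1]$.

### 2.3 What the Statistic Measures

Put $Y=\sqrt n\,U$, with rows $y_i$. For $R=[r_1,\dots,r_k]\in O(k)$, define
$$h_R(x)=\sum_l\langle r_l,x\rangle^4-\frac{3|x|^4}{k+2},\qquad F_Y(R)=\frac1{\sqrt n}\sum_ih_R(y_i).$$
Each $h_R$ is a harmonic polynomial, since both terms have Laplacian $12|x|^2$.

Let $\mathbb G$ be the centered Gaussian process on $O(k)$ with covariance $m_4\,\mathbb E[h_R(g)h_{R'}(g)]$, where $g\sim N(0,I_k)$. Let $\Psi$ be the distribution function of $\max_R\mathbb G(R)$.

**Proposition 1 (Resampling).**

(a) If $\frac1n\sum|y_i|^8\to m_4\mathbb E|g|^8$ in probability and $\frac1n\sum|y_i|^{16}=O_P(1)$, then $p=1-\Psi(\max_RF_Y(R))+o_P(1)$.

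(b) If $\frac1n\sum|y_i|^8=O_P(1)$ and $\max_RF_Y(R)\to\infty$ in probability, then $p\to0$ in probability.

The effect of an ellipsoid on $F_Y$ is explicit. Write $C^\circ$ for the traceless part of a symmetric matrix $C$, and set
$$Q_R(C)=3\sum_l(r_l^\top C^\circ r_l)^2-\frac{6}{k+2}\|C^\circ\|_F^2.\tag{1}$$
Gaussian fourth moments give $\mathbb E\,h_R(x)=Q_R(C)$ for $x\sim N(0,C)$. The expression is quadratic in $C^\circ$, which is the first-order cancellation mentioned above. Its maximum over $R$ is $\frac{3k}{k+2}\|C^\circ\|_F^2$, attained exactly at the eigenbases of $C$.

## 3 Theoretical Results: Validity and Breakdown

### 3.1 Arbitrary Covariance

Our first result makes no assumption on the spectrum. In particular, the singular vectors need not estimate anything consistently.

**Theorem 1 (Threshold over all covariances).**

(i) If $d=o(\sqrt n)$, the test is valid for all elliptical noise. The same holds when $U$ consists of any $k$ left singular vectors with nonzero singular values, chosen by a rule that depends on $A^\top A$.

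(ii) If $\liminf d/\sqrt n>0$, then for any finite-level scales there are covariances for which $\liminf\mathbb P(p\le\alpha)>\alpha$ for every $\alpha\in(0,1)$. If $d/\sqrt n\to\infty$, they can be chosen so that $p\to0$ in probability.

Part (i) covers the practice in [1] of discarding the first singular vector.

**Example 1 (Equal scales).** If every $\tau_i=1$, the law of $A$ is invariant under left multiplication by $O(n)$. The span of $U$ is then uniformly distributed, exactly as when $d=k$. The p-value depends only on this span, so the test is valid in every dimension. A control experiment with a Gaussian matrix therefore cannot reveal the failure in (ii).

### 3.2 Covariance with an Eigengap

Suppose $\lambda_k>\lambda_{k+1}$. The *self-influence* of component $a\le k$ is
$$\delta_a=\frac1n\sum_{j>k}\frac{\lambda_j}{\lambda_a-\lambda_j},\qquad \Delta=\operatorname{diag}(\delta_1,\dots,\delta_k).$$
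Informally, image $i$ has its $a$-th score inflated by a factor of about $1+\tau_i\delta_a$. We also set
$$\eta=1-\frac{\lambda_{k+1}}{\lambda_k},\qquad \varepsilon=\sqrt{\frac{\delta_k}{\eta}}+\frac{\log n}{\eta\sqrt n}.$$
The quantity $\varepsilon$ controls the error of the estimated principal subspace.

**Assumption 1.** The noise is finite-level, $\lambda_1\le K\lambda_k$, $\delta_1\le(1-1/K)\delta_k$, and $\varepsilon\le\varepsilon_0$. Here $\varepsilon_0>0$ is a small constant depending only on $k$, $K$ and the limiting levels and proportions.

The condition on $\delta_1$ says that the retained components are not all equally influenced. It holds whenever $\lambda_k\le(1-1/K)\lambda_1$. The gap $\eta$ may shrink, and $d$ is unrestricted.

**Theorem 2 (Self-influence determines the level).** Under Assumption 1, put $s_n=n^{1/4}\delta_k$ and fix $\alpha\in(0,1)$.

(i) If $s_n\to0$, the test is valid.

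(ii) If $\liminf s_n>0$, then $\liminf\mathbb P(p\le\alpha)>\alpha$. If $s_n\to\infty$, then $p\to0$ in probability.

(iii) If $\varepsilon\to0$ and $n^{1/4}\Delta\to\Delta_\infty$, then
$$\mathbb P(p\le\alpha)\to\mathbb P\Big(\max_R\big[\mathbb G(R)+4\gamma\,Q_R(\Delta_\infty)\big]\ge\Psi^{-1}(1-\alpha)\Big).$$

(iv) Suppose $\varepsilon\to0$, $s_n\to\infty$, and the ratios $\delta_a/\delta_k$ have distinct limits. Let $\hat R$ be a maximizer in $TS_2(U)$. Up to order and signs, the columns of $V\hat R$ are within $o_P(1)$ of the top $k$ eigenvectors of $\Sigma$.

In case (iv), two independent samples of pure noise both give vanishing p-values and asymptotically the same Varimax axes. ***Significance and reproducibility together do not certify a concept.***

**Example 2 (Spiked covariance).** Take finite-level noise with $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_k,1,\dots,1)$, where the spikes are fixed and $\lambda_1>\lambda_k>1$. Then
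$$\delta_a=\frac{d-k}{n(\lambda_a-1)},$$
and Assumption 1 holds for $d\le c_0n$ with $c_0$ small enough. In this range, ***the test is valid if and only if $d=o(n^{3/4})$***. It rejects with probability tending to one when $d/n^{3/4}\to\infty$.

**Example 3 (Two components).** In Example 2, let $k=2$ and $d/n^{3/4}\to c$. For the rotation by angle $\psi$,
$$\mathbb G=G_1\cos4\psi+G_2\sin4\psi,\qquad Q_R(\Delta)=\tfrac34(\delta_2-\delta_1)^2\cos4\psi,$$
with $G_1,G_2$ independent $N(0,12m_4)$. The limiting level is the noncentral chi-squared probability
$$\mathbb P\big(\chi_2^2(\nu)\ge2\log(1/\alpha)\big),\qquad \nu=\frac{3\gamma^2c^4}{4m_4}\Big(\frac1{\lambda_2-1}-\frac1{\lambda_1-1}\Big)^4.$$

## 4 Removing the Artifact

The artifact arises because an image helps choose the directions on which it is scored. Sample splitting prevents this.

**Algorithm 1 (Held-out rotation test).**

1. Split the rows, independently of the data, into halves $A^{(1)}$ and $A^{(2)}$.
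2. Compute the top $k$ right singular vectors $V$ of $A^{(1)}$.
3. Run the rotation test on the left singular vectors of $A^{(2)}V$.

**Corollary 1.** Algorithm 1 is valid for all elliptical noise, with no restriction on $d$.

The repaired test still detects the concepts modeled in [1]. Suppose $d$ is fixed and the data have finite eighth moments. Suppose also that the top $k$ eigenspace is separated from the rest and carries independent centered loadings, whose excess kurtoses satisfy $\sum_a\kappa_a>0$. For the standardized loadings $z$,
$$\mathbb E\,h_I(z)=\frac{k-1}{k+2}\sum_a\kappa_a>0.$$
The span of $V$ is consistent, so the law of large numbers and Proposition 1(b) give $p\to0$.

## 5 Conclusion

Passing to singular vectors removes elliptical scaling only up to a dimension threshold. The threshold is $n^{1/2}$ over all covariances and $n^{3/4}$ for fixed unequal spikes. Above it, the Varimax test can report significant and reproducible structure in noise. A held-out projection avoids the problem.

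**Limitations.** The results are asymptotic, with $k$ fixed, and concern the Varimax p-value. Theorem 1(i) allows arbitrary bounded scales, but Theorem 2 is proved only for finitely many levels. We analyze centered embeddings without the degree scaling in the appendix of [1], and without row normalization. We ran no experiments. The ImageNet setting of [1], with $n=50{,}000$ and $d=512$ or $768$, lies between $n^{1/2}$ and $n^{3/4}$. Nothing here shows that the rejection reported there is spurious.

## Appendix A: Extended Related Work

**Tests of symmetry.** The test studied here is from [1], which builds on the Varimax theory of [2]. Monte Carlo tests of invariance appear in [3]. In fixed dimension, elliptical symmetry can be tested through spherical harmonics [4] or fourth moments [5] of standardized data. The fixed-dimensional case of Theorem 1(i) is essentially that classical calculation. Wang and Lopes [6] test elliptical models in high dimensions with a different statistic. Quigley [7] studies null models for embeddings and notes that row normalization can itself introduce structure. Our question concerns the effect of selecting the tested subspace from the same data.

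**Singular vectors under unequal scales.** Inflation of in-sample principal component scores is known [8]. The closest random matrix results describe PCA with sample-dependent variances [9, 10] and inference for spiked eigenspaces under elliptical laws [11]. They concern eigenvalues and projections of eigenvectors. We need fourth-order statistics of the scores to precision $o(n^{-1/2})$, and Theorem 1(i) needs them without any eigengap. To our knowledge, the two thresholds and the critical limit are new.

**Techniques.** Using infinitesimal rotations in Stein's method follows Meckes [12]. The weighted norms in Lemma 3 are in the spirit of [13]. Lemma 1 is a strict form of Mudholkar's inequality [14].

## Appendix B: Technical Lemmas

Constants $C$ do not depend on $n$, $d$ or $\Sigma$. Matrix norms are operator norms unless marked otherwise. We use two standard bounds, both for $t\ge1$.

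**(B1)** [15] If $\hat\Gamma$ is the second-moment matrix of $n$ independent $N(0,\Gamma)$ vectors, then with probability at least $1-e^{-t}$,
$$\|\hat\Gamma-\Gamma\|\le C\Big(\sqrt{\tfrac{\|\Gamma\|\operatorname{tr}\Gamma}{n}}+\tfrac{\operatorname{tr}\Gamma}n+\|\Gamma\|\big(\sqrt{\tfrac tn}+\tfrac tn\big)\Big).$$

**(B2)** For deterministic $|c_i|\le1$, with probability at least $1-2e^{-t}$,
$$\Big\|\sum_ic_i(g_ig_i^\top-I_d)\Big\|\le C\big(\sqrt{n(d+t)}+d+t\big).$$
This is Bernstein's inequality on a net, as in the proof of [16, Theorem 4.6.1].

Let $\mathcal F$ be the span of the functions $R\mapsto h_R(x)$, $x\in\mathbb R^k$. It is finite-dimensional and contains $F_Y$ and $Q_\cdot(C)$. The process $\mathbb G$ is a nondegenerate Gaussian vector in $\mathcal F$.

**Lemma 1 (Every drift inflates the level).** The function $\Psi$ is continuous and strictly increasing on $[0,\infty)$. For $c>0$ and nonzero $q\in\mathcal F$, we have $\mathbb P(\max(\mathbb G+q)\le c)<\Psi(c)$.

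*Proof.* Every $f\in\mathcal F$ has Haar mean zero, so $\max f>0$ unless $f=0$. Hence $\{f:\max f\le c\}$ is a compact convex body, which gives the first claim.

The function $\varphi(q)=\mathbb P(\max(\mathbb G+q)\le c)$ is the convolution of a Gaussian density with the indicator of this body. It is positive, real analytic and vanishes at infinity. It is log-concave because convolution preserves log-concavity [17].

It is also invariant under $q(\cdot)\mapsto q(O\,\cdot)$ for $O\in O(k)$, and the Haar average of $q(O\,\cdot)$ is zero. Jensen's inequality gives $\varphi(q)\le\varphi(0)$. If equality held, $\varphi$ would be constant on the segment $[0,q]$. By analyticity it would be constant on the whole line, a contradiction. ∎

For finite-level noise, let $Y_b$ be the rows of $Y$ in class $b$, and put $C_b=Y_b^\top Y_b/n_b$. Since $\sum_b\pi_bC_b=I$, these matrices are bounded.

**Lemma 2 (Reduction to class covariances).** Without changing the joint law of $(Y,A^\top A)$, we can write, uniformly in $R$,
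$$F_Y(R)=\mathbb G_n(R)+\sqrt n\sum_b\pi_bQ_R(C_b)+O_P\Big(\max_b\|C_b-t_bI\|+n^{-1/2}\Big).$$
Here $\mathbb G_n$ is independent of $(A^\top A,C_1,\dots,C_J)$, is invariant in law under $R\mapsto OR$, and converges in law to $\mathbb G$. Every fixed empirical moment of $|y_i|$ is $O_P(1)$. If $\max_b\|C_b-t_bI\|\to0$ in probability, the hypotheses of Proposition 1(a) hold.

*Proof.* Multiply the rows of each class on the left by an independent Haar matrix in $O(n_b)$. This preserves the law of $A$, as well as $A^\top A$ and each $C_b$. We may therefore take
$$y_i=L_bz_i\quad(i\in I_b),\qquad L_b=C_b^{1/2}\hat S_b^{-1/2},$$
where the $z_i\sim N(0,I_k)$ are fresh independent vectors and $\hat S_b=n_b^{-1}\sum_{I_b}z_iz_i^\top=I+O_P(n^{-1/2})$. The moment claims follow.

Let $\nu_b(f)=n_b^{-1/2}\sum_{I_b}(f(z_i)-\mathbb Ef(g))$. On the finite-dimensional space of quartics, this linear functional has norm $O_P(1)$. By (1),
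$$F_Y(R)=\sum_b\Big[\sqrt n\,\pi_b\,Q_R(L_bL_b^\top)+\sqrt{\pi_b}\,\nu_b(h_R\circ L_b)\Big].$$
We have $L_bL_b^\top=C_b+O_P(n^{-1/2})$, and $Q_R$ is quadratic in the traceless part. Replacing $L_bL_b^\top$ by $C_b$ therefore costs $O_P(\|C_b^\circ\|+n^{-1/2})$. Replacing $h_R\circ L_b$ by $t_b^2h_R$ costs $O_P(\|C_b-t_bI\|+n^{-1/2})$.

What remains is $\mathbb G_n(R)=n^{-1/2}\sum_i\tau_i^2h_R(z_i)$, which has the stated properties by the central limit theorem. ∎

**Lemma 3 (Class covariances).** Under Assumption 1, work in an eigenbasis of $\Sigma$. There is an orthogonal $k\times k$ matrix $O$, depending on $A^\top A$, such that with probability tending to one, $\|V-\binom O0\|\le C\varepsilon$ and
$$\big\|C_b-t_bI-2t_b(t_b-m_2)\,O^\top\Delta O\big\|\le C\Big(\varepsilon\delta_k+\frac{\log n}{\sqrt n}\Big)\quad\text{for all }b.$$

*Proof.* Scale so that $\lambda_k=1$. Write $\delta=\delta_k$, $L=\log n$ and $\delta'=\delta+L^2/(n\eta)$. The definition of $\varepsilon$ gives
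$$\delta'\le\eta\varepsilon^2,\qquad L/\sqrt n\le\eta\varepsilon,\qquad \delta'\le\delta+L/\sqrt n.$$

Split $\Sigma=\operatorname{diag}(\Lambda_1,\Lambda_2)$ after the first $k$ coordinates. Let $S_b$ be the second-moment matrix of class $b$ and $S=A^\top A/n$. Put
$$\Xi_b=S_b-t_b\Sigma,\qquad \Xi=\sum_b\pi_b\Xi_b=S-\Sigma,\qquad D=(I-\Lambda_2)^{-1/2},$$
and let $\xi_b=D\Xi_b^{21}$ and $\xi=D\Xi^{21}$. The matrix $\Gamma=D\Lambda_2D$ has trace $n\delta$ and norm at most $1/\eta$.

**Step 1: concentration.** Condition on the first $k$ coordinates of every $g_i$. The columns $\xi_{b,a}$ are then jointly centered Gaussian, with cross-covariances
$$\operatorname{Cov}(\xi_{b,a},\xi_{c,a'})=1_{b=c}\,\frac{t_b^2\sqrt{\lambda_a\lambda_{a'}}}{n_b}\big(1_{a=a'}+O_P(n^{-1/2})\big)\Gamma.$$
By Gaussian concentration of the norm and (B1), with probability tending to one,
$$\|\Xi_b^{11}\|\le L/\sqrt n,\qquad \|D\Xi_b^{22}D\|\le C\varepsilon,\qquad \|\xi_b\|^2\le C\delta'.\tag{2}$$
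The same bounds hold for $\Xi$ and $\xi$ by averaging.

For a deterministic diagonal $0\preceq\Theta\preceq I$, the conditional variance of $\xi_{b,a}^\top\Theta\xi_{c,a'}$ is $O_P(\|\Gamma\|_F^2/n^2)$, and $\|\Gamma\|_F^2\le n\delta/\eta\le n$. Thus
$$\xi_{b,a}^\top\Theta\,\xi_{c,a'}=1_{b=c,\,a=a'}\,\frac{t_b^2\lambda_a\operatorname{tr}(\Theta\Gamma)}{n_b}+O_P(n^{-1/2}).\tag{3}$$

**Step 2: eigenvectors.** Let $(\mu,v)$ be one of the top $k$ eigenpairs of $S$, and write $v=(v_1,Dw)$. Interlacing and (2) give $\mu\ge1-\eta\varepsilon$. Hence
$$\Theta(\mu)=(I-\Lambda_2)(\mu-\Lambda_2)^{-1}$$
has norm at most $2$. The eigenvalue equation reads
$$w=\Theta(\mu)\big(\xi v_1+D\Xi^{22}Dw\big),\qquad(\mu-\Lambda_1)v_1=\Xi^{11}v_1+\xi^\top w.$$
For small $\varepsilon_0$, these equations and (2) imply
$$|w|\le C\sqrt{\delta'},\quad |w-\Theta(\mu)\xi v_1|\le C\varepsilon\sqrt{\delta'},\quad |(\mu-\Lambda_1)v_1|\le C\eta\varepsilon.\tag{4}$$

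Put $\Theta_a=\Theta(\lambda_a)$, so that $0\preceq\Theta_a\preceq I$. Since $\|\Theta(\mu)-\Theta_a\|\le2|\mu-\lambda_a|/\eta$, the last bound in (4) gives
$$|v_{1a}|\,\|\Theta(\mu)-\Theta_a\|\le C\varepsilon.$$
Let $P$ have columns $\Theta_a\xi e_a$. We conclude that
$$|w-Pv_1|\le C\varepsilon\sqrt{\delta'}.\tag{5}$$

Also $|Dw|^2\le C\delta'/\eta\le C\varepsilon^2$. So the top block $V_1$ of $V$ is within $C\varepsilon^2$ of its orthogonal polar factor $O$, proving the claim about $V$.

Let $M$ be the diagonal matrix of the top $k$ eigenvalues. Applying the last bound in (4) entrywise gives
$$\|\Lambda_1^{1/2}V_1M^{-1/2}-O\|\le C\varepsilon.\tag{6}$$

**Step 3: class covariances.** Since $Y=AVM^{-1/2}$ and $V^\top SV=M$,
$$C_b-t_bI=M^{-1/2}V^\top(\Xi_b-t_b\Xi)VM^{-1/2}.$$
By (2), (4) and (5), the matrix $V^\top(\Xi_b-t_b\Xi)V$ is within $C(\varepsilon\delta'+L/\sqrt n)$ of
$$V_1^\top\big[(\xi_b-t_b\xi)^\top P+P^\top(\xi_b-t_b\xi)\big]V_1.$$
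Now $\operatorname{tr}(\Theta_a\Gamma)=n\delta_a$ and $\xi=\sum_c\pi_c\xi_c$. So (3) yields
$$(\xi_b-t_b\xi)^\top P=(t_b^2-t_bm_2)\Lambda_1\Delta+O_P(n^{-1/2}).$$
Substituting this and using (6) completes the proof. ∎

## Appendix C: Missing Proofs

### C.1 Proof of Proposition 1

Let $Y'$ be $Y$ or one of its replicas, and put $S'=Y'^\top Y'/n$. In both cases $\operatorname{tr}S'=k$, so the Varimax objective of $Y'$ at $R$ equals
$$\Big[\frac3{(k+2)n}\sum_i|y_i|^4-k\Big]+\frac{F_{Y'}(R)}{\sqrt n}-\sum_l\big(r_l^\top(S'-I)r_l\big)^2.$$
The bracket is the same for the data and the replicas. The last term vanishes for the data. For a replica it is at most $\|S'-I\|_F^2$, whose conditional mean is at most $n^{-2}\sum|y_i|^4=O_P(1/n)$.

Given $Y$, the replica's process is a sum of independent centered terms. Its covariance is
$$\Big(\frac1n\sum_i|y_i|^8\Big)\,\mathbb E[h_R(u)h_{R'}(u)],$$
with $u$ uniform on the unit sphere. Under the hypotheses of (a), Lyapunov's theorem gives conditional convergence to $\mathbb G$, and continuity of $\Psi$ gives the claim. Under (b), the replica's process is conditionally tight while $\max F_Y$ diverges. ∎

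### C.2 Proof of Theorem 1(i)

The idea is that rotating two rows of $A$ into each other leaves $A^\top A$, and hence the selected directions, unchanged. This gives an integration by parts formula that needs no perturbation theory.

**Step 1: setup.** Restricting to the range of $\Sigma$, assume that it is invertible. Let $G$ have rows $g_i$ and $X$ have rows $X_i=\sqrt{\tau_i}g_i$.

In this proof only, $Y\in\mathbb R^{n\times d}$ contains *all* left singular vectors multiplied by $\sqrt n$, with the selected $k$ placed first. Then $Y=XW$, where $W$ is an invertible measurable function of $X^\top X$, and $Y^\top Y=nI$. Put
$$B=W^{-1}W^{-\top},\qquad T=\frac1n\sum_j\frac{y_jy_j^\top}{\tau_j}=W^\top\frac{G^\top G}nW.$$
We have $\langle X_i,X_j\rangle=y_i^\top By_j$, and $B$ has the same spectrum as $X^\top X/n$.

Let $\ell=d+\log^2n$ and $\omega=\ell/\sqrt n$, so that $\omega\to0$. By (B2) and a chi-squared tail bound, there is an event $\mathcal E$ on which
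$$\|W^\top W-I\|+\|B-I\|+\|BT-I\|\le C\sqrt{\ell/n},\qquad\max_i|y_i|^2\le C\ell,\tag{7}$$
and whose complement has probability smaller than any power of $n$.

Always $|y_i|^2\le n$ and $\|T\|\le K$, and $\|B\|$ has bounded moments. The complement of $\mathcal E$ therefore contributes $O(n^{-10})$ to every expectation below, and we omit it.

**Step 2: integration by parts.** Rotating rows $i$ and $j$ of $X$ preserves Lebesgue measure and $W$. On functions of $Y$, this rotation has generator
$$\mathcal L_{ij}=y_j\cdot\nabla_{y_i}-y_i\cdot\nabla_{y_j}.$$
Changing variables and differentiating the Gaussian density gives, for smooth $\phi$,
$$\mathbb E\,\mathcal L_{ij}\phi=\mathbb E\big[\phi\,y_i^\top By_j\,(\tau_i^{-1}-\tau_j^{-1})\big].$$
Apply this to $\phi\,y_{ja}$, sum over $j\ne i$, and use $Y^\top Y=nI$. After division by $n$,
$$\mathbb E\Big[\partial_{ia}\phi-\frac{y_{ia}\phi}{\tau_i}\Big]=\mathbb E\Big[\phi\,y_i^\top\zeta_{ia}-\frac{\phi\,y_{ia}}n+\frac1n\sum_{j,b}y_{ja}y_{ib}\,\partial_{jb}\phi\Big],\tag{8}$$
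where
$$\zeta_{ia}=\tau_i^{-1}(B-I)e_a-(BT-I)e_a.$$
On $\mathcal E$, we have $|y_i^\top\zeta_{ia}|\le C\omega$.

Taking $\phi=y_{ia}^{2r-1}$ in (8) gives
$$\mathbb Ey_{ia}^{2r}\le C_r\big(\mathbb Ey_{ia}^{2r-2}+\omega\,\mathbb E|y_{ia}|^{2r-1}+1\big).$$
By induction, every fixed moment of $y_{ia}$ is bounded uniformly in $i$ and $a$.

**Step 3: a Stein equation.** For a multi-index $\beta$, let $H_{\beta,i}$ be the monic Hermite polynomial for $N(0,\tau_iI)$ with leading term $y^\beta$. We use
$$\partial_aH_{\beta,i}=\beta_aH_{\beta-e_a,i},\qquad y_bH_{\beta,i}=H_{\beta+e_b,i}+\tau_i\beta_bH_{\beta-e_b,i},\tag{9}$$
and $(\tau_i\operatorname{tr}\nabla^2-y\cdot\nabla)H_{\beta,i}=-|\beta|H_{\beta,i}$.

Fix a degree $r\ge1$ and a set $\mathcal A$ of boundedly many coordinates. Let each $f_i$ be a linear combination, with bounded deterministic coefficients, of the $H_{\beta,i}$ of degree $r$ in these coordinates. For $a\in\mathcal A$ and $b\le d$, define
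$$F=\frac1{\sqrt n}\sum_if_i(y_i),\qquad Z_{ab}=\sum_i\partial_af_i(y_i)\,y_{ib},\qquad Z'_{ab}=\sum_i\tau_i\,\partial_af_i(y_i)\,y_{ib}.$$
For smooth $\psi$, apply (8) to $\phi=n^{-1/2}\tau_i\,\partial_af_i(y_i)\,\psi(F)$ and sum over $i$ and $a$. This gives
$$r\,\mathbb E[F\psi(F)]=\mathbb E[(\Omega-\mathcal R_2)\psi'(F)]-\mathbb E[\mathcal R_1\psi(F)],\tag{10}$$
where
$$\Omega=\frac1n\sum_i\tau_i|\nabla f_i(y_i)|^2,\qquad \mathcal R_2=\frac1{n^2}\sum_{a,b\in\mathcal A}Z'_{ab}Z_{ba},$$
$$\mathcal R_1=\frac1{\sqrt n}\sum_{i,a}\tau_i\,\partial_af_i(y_i)\,y_i^\top\zeta_{ia}+\frac1{n^{3/2}}\sum_i\tau_i\big(y_i^\top\nabla^2f_i\,y_i-y_i\cdot\nabla f_i\big).$$
By Step 2, the second term of $\mathcal R_1$ is $O(n^{-1/2})$ in $L^2$. The first term equals
$$n^{-1/2}\operatorname{tr}\big[Z(B-I)-Z'(BT-I)\big],\tag{11}$$
where $Z$ and $Z'$ are padded with zero rows.

**Step 4: a law of large numbers.** Step 2 gives the crude bounds
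$$\mathbb E\Omega+\mathbb E|\mathcal R_2|\le C,\qquad\|\mathcal R_1\|_{L^2}\le C\sqrt n\,\omega.$$
Taking $\psi(x)=x$ in (10) yields $\|F\|_{L^2}\le C(1+\sqrt n\,\omega)=o(\sqrt n)$.

Any fixed polynomial $f$ in the first $k$ coordinates can be expanded in the $H_{\beta,i}$ with bounded coefficients. Hence, for bounded deterministic weights $c_i$,
$$\frac1n\sum_ic_i\big[f(y_i)-\mathbb Ef(\sqrt{\tau_i}\,g)\big]\to0\quad\text{in }L^2.\tag{12}$$
This verifies the hypotheses of Proposition 1(a).

**Step 5: a self-bounding estimate in degree four.** Let
$$\mathcal M=\sup\Big\|n^{-1/2}\sum_ic_iH_{\beta,i}(y_i)\Big\|_{L^2},$$
where the supremum is over all $|\beta|=4$ in all $d$ coordinates and all deterministic $|c_i|\le1$. It is finite because $Y$ is bounded.

Take $r=4$. By (9), if $b\notin\mathcal A$, then $Z_{ab}$ is a weighted sum of Hermite polynomials of degree four. Its $L^2$ norm is at most $C\sqrt n\,\mathcal M$.

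If $b\in\mathcal A$, there are also terms of degree two. Up to bounded factors, these are entries of
$$\sum_ic_i(y_iy_i^\top-\tau_iI)=W^\top\Big[\sum_ic_i(X_iX_i^\top-\tau_iI)\Big]W+\Big(\sum_ic_i\tau_i\Big)(W^\top W-I).$$
By (B2) and (7), their $L^2$ norm is at most $C\sqrt{n\ell}$. The same estimates apply to $Z'$. Since $|\mathcal A|$ is bounded,
$$\mathbb E\|Z\|_F^2+\mathbb E\|Z'\|_F^2\le Cn\ell(\mathcal M^2+1).$$
Together with (7) and (11), this gives
$$\|\mathcal R_1\|_{L^2}\le C\omega(\mathcal M+1),\qquad\mathbb E|\mathcal R_2|\le C\frac\ell n(\mathcal M^2+1).\tag{13}$$

Use $\psi(x)=x$ in (10) and take the supremum defining $\mathcal M$. We obtain
$$4\mathcal M^2\le C+C\omega(\mathcal M^2+1).$$
Since $\omega\to0$, $\mathcal M$ is bounded. Both remainders in (13) therefore tend to zero.

**Step 6: the limit.** Let $h=\sum h_\beta y^\beta$ be a homogeneous harmonic quartic in the first $k$ coordinates. Because $H_{\beta,i}=\exp(-\frac{\tau_i}2\operatorname{tr}\nabla^2)\,y^\beta$, harmonicity gives $h=\sum h_\beta H_{\beta,i}$ for every $i$. So (10) applies with $f_i=h$ and $r=4$.

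By (12), $\Omega$ converges in $L^2$ to
$$m_4\mathbb E|\nabla h(g)|^2=4\sigma^2,\qquad\sigma^2=m_4\mathbb Eh(g)^2.$$
Take $\psi(x)=e^{\mathrm isx}$. The characteristic function $\chi_n$ of $F$ then satisfies
$$\chi_n'(s)=-\sigma^2s\,\chi_n(s)+o(1),$$
uniformly on bounded intervals. Hence $F$ converges in law to $N(0,\sigma^2)$.

By the Cramér–Wold device, the process $F_Y$ of the selected columns converges in law to $\mathbb G$ in $\mathcal F$. Proposition 1(a) and continuity of $\Psi$ show that $p$ is asymptotically uniform. ∎

### C.3 Proof of Theorem 2

Put $q_n(R)=\sqrt n\sum_b\pi_bQ_R(C_b)$. Recall that $Q_R$ ignores multiples of $I$ and that $Q_R(O^\top\Delta O)=Q_{OR}(\Delta)$. Lemma 3 gives, with probability tending to one,
$$\sup_R\big|q_n(R)-4\gamma\sqrt n\,Q_{OR}(\Delta)\big|\le C\varepsilon s_n^2+o(1+s_n^2).\tag{14}$$
Here we used $\delta_k\log n=s_nn^{-1/4}\log n=o(1+s_n^2)$. Lemmas 2 and 3 also give
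$$F_Y=\mathbb G_n+q_n+O_P\big(\delta_k+n^{-1/2}\log n\big),\tag{15}$$
with $\mathbb G_n$ independent of $(q_n,O)$.

By (1) and Assumption 1,
$$\max_RQ_R(\Delta)\ge\tfrac34(\delta_k-\delta_1)^2\ge\frac{3\delta_k^2}{4K^2},\qquad\sup_R|Q_R(\Delta)|\le C\delta_k^2.$$
Choose $\varepsilon_0$ small enough. Then (14) yields a constant $c>0$ such that, with probability tending to one,
$$cs_n^2-o(1)\le\max_Rq_n(R)\le\sup_R|q_n(R)|\le Cs_n^2+o(1).\tag{16}$$
Whenever $s_n$ is bounded, $\delta_k\to0$. The error in (15) then vanishes and Proposition 1(a) applies.

**(i)** Here $q_n\to0$, so $F_Y$ converges in law to $\mathbb G$ and the test is valid.

**(ii)** If $s_n\to\infty$, then (15), (16) and Proposition 1(b) give $p\to0$.

For the other claim, it suffices to consider subsequences along which $s_n$ has a positive finite limit. By (16), along a further subsequence $q_n$ converges in law to an almost surely nonzero $q\in\mathcal F$, independent of $\mathbb G$. The level converges to
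$$\mathbb P\big(\max(\mathbb G+q)\ge\Psi^{-1}(1-\alpha)\big),$$
which exceeds $\alpha$ by Lemma 1.

**(iii)** By (14), $q_n(R)=4\gamma Q_{OR}(\Delta_\infty)+o_P(1)$ uniformly in $R$. The process $\mathbb G_n$ is independent of $O$ and invariant in law under $R\mapsto OR$. We may therefore drop $O$ when taking the maximum, and Proposition 1(a) gives the formula.

**(iv)** By (14) and (15), uniformly in $R$,
$$\frac{F_Y(R)}{4\gamma s_n^2}=Q_{OR}(\Delta/\delta_k)+o_P(1).$$
The matrix $\Delta/\delta_k$ converges to a diagonal matrix with distinct entries. By (1), the maximizers of the limiting function are exactly the signed permutations. Compactness shows that $O\hat R$ is within $o_P(1)$ of one of them. The bound on $V$ in Lemma 3 finishes the proof. ∎

### C.4 Proof of Theorem 1(ii)

Let $d'=\min(d-k,\lfloor n^{3/5}\rfloor)$, $\theta=d'/n$ and $\eta=K_0\sqrt\theta$, where $K_0$ is a large constant. Take
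$$\lambda_1=\dots=\lambda_{k-1}=2,\qquad\lambda_k=1,\qquad\lambda_{k+1}=\dots=\lambda_{k+d'}=1-\eta,$$
and set any remaining eigenvalues to zero. Then $\eta\to0$, and
$$\delta_k=\frac{\theta(1-\eta)}\eta,\qquad\frac{\delta_1}{\delta_k}=\frac\eta{1+\eta}\to0,\qquad\varepsilon\le\frac1{K_0}+o(1).$$
Assumption 1 holds once $K_0>1/\varepsilon_0$. Finally,
$$s_n=\frac{1+o(1)}{K_0}\Big(\frac{d'}{\sqrt n}\Big)^{1/2},$$
so both claims follow from Theorem 2(ii). ∎

### C.5 Proof of Corollary 1

Condition on $A^{(1)}$. Almost surely, the columns of $V$ lie in the range of $\Sigma$, so $V^\top\Sigma V$ is invertible. The rows of $A^{(2)}V$ are $\sqrt{\tau_i}\,(V^\top\Sigma V)^{1/2}z_i$, with $z_i$ independent $N(0,I_k)$.

The p-value depends only on the column span of this matrix, which does not depend on $V^\top\Sigma V$. After dividing the held-out scales by their average, Theorem 1(i) applies with $d=k$. ∎
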